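# A Short Convergence Proof for the Gradient-Based ADMM with a Substitution Procedure

Claude

*Autonomous unpublished manuscript*

Chao, Zhao, and Liang proposed a gradient-based alternating direction method of multipliers with a substitution (G-ADMM-S) for separable convex programs with linear constraints. We give a short, self-contained proof of its global convergence and of its $O(1/t)$ best-iterate rate, with the original constants. We assume what the original proof uses: a saddle point exists, the gradients satisfy a Lipschitz bound between each iterate and its predictor, and the smallest eigenvalues of the proximal matrices exceed the Lipschitz constants. The substitution direction turns out to be a value of the Karush–Kuhn–Tucker (KKT) operator at a shifted predictor, and one telescoping sum replaces the block-matrix analysis. Two examples show that the first two assumptions cannot be replaced by their weaker printed forms.

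## 1. Introduction

We are concerned with the separable convex program

$$\min\Big\{\sum_{i=1}^m [f_i(x_i)+g_i(x_i)] \;\Big|\; \sum_{i=1}^m A_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1}$$

Here $m\ge2$, $A_i\in\mathbb R^{l\times n_i}$, and $b\in\mathbb R^l$. Each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex, each $g_i:\mathbb R^{n_i}\to\mathbb R$ is convex and differentiable, and each $\mathcal X_i$ is a closed convex set that meets $\operatorname{dom}f_i$.

The alternating direction method of multipliers (ADMM) [1, 2] handles two blocks, but its direct extension to three blocks can diverge [3]. He, Tao, and Yuan [4, 5] restored convergence by following each sweep with a substitution step. Chao, Zhao, and Liang [6] combined this idea with a linearization of $g_i$. Given symmetric positive definite matrices $H,G_1,\dots,G_m$ and an iterate $w^k=(x^k,\lambda^k)$, their method computes a predictor $\bar w^k=(\bar x^k,\bar\lambda^k)$ by

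$$\begin{aligned}
\bar x_i^k&=\operatorname*{arg\,min}_{x_i\in\mathcal X_i}\Big\{f_i(x_i)+\langle\nabla g_i(x_i^k),x_i-x_i^k\rangle+\tfrac12\|x_i-x_i^k\|_{G_i}^2\\
&\qquad+\tfrac12\Big\|\sum_{j<i}A_j\bar x_j^k+A_ix_i+\sum_{j>i}A_jx_j^k-b-H^{-1}\lambda^k\Big\|_H^2\Big\},\quad i=1,\dots,m,\\
\bar\lambda^k&=\lambda^k-H\Big(\sum_{j=1}^mA_j\bar x_j^k-b\Big).
\end{aligned}\tag{2}$$

It then corrects $w^k$ along a direction $-D_k$, with a step size determined by a scalar $b_k$. The main results of [6] are the convergence of $\{w^k\}$ to a saddle point and an $O(1/t)$ complexity bound. We prove both under the following assumptions.

**(A1)** The Lagrangian of (1) has a saddle point.

**(A2)** There are constants $0\le L_i<\lambda_{\min}(G_i)$ such that

$$\|\nabla g_i(x_i^k)-\nabla g_i(\bar x_i^k)\|\le L_i\|x_i^k-\bar x_i^k\|\quad\text{for all } i \text{ and } k.\tag{3}$$

Inequality (3) holds, for example, if $\nabla g_i$ is $L_i$-Lipschitz on $\mathbb R^{n_i}$. These are the assumptions that the proof in [6] uses, although they differ from the printed ones in two respects. First, [6] infers (A1) from the solvability of (1). Second, it states the Lipschitz bound on $\mathcal X_i$ only, but applies it in its formulas (44) and (54) at $x_i^k$, which may lie outside $\mathcal X_i$. Section 5 shows that the convergence theorem is false under either literal reading.

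The only earlier proof for G-ADMM-S that we know is the one in [6]. It derives a variational inequality with a remainder term, estimates the remainder separately, and bounds $b_k$ from below with five auxiliary block matrices. We need neither the remainder nor these matrices. After a shift of the multiplier, $D_k$ is exactly a value of the KKT operator, $b_k$ is a single inner product, and the coupling terms in $b_k$ telescope.

The tools have precedents. The shifted multiplier is due to He and Yuan [7]; see [8, formula (4.9)] for three blocks. Projecting onto a half-space defined by a point in the graph of a monotone operator is the idea behind the method of Solodov and Svaiter [9], and it is developed in [10–12]. Partial sums were used on the cross terms of multiblock ADMM in [13]. Our contribution is to recognize $D_k$ and $b_k$ in these terms and to obtain a direct proof from this.

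The general frameworks do not give a shorter route. The one in [8] has a linear prediction term and a fixed correction matrix, so as stated it does not cover the nonlinear direction and adaptive step of G-ADMM-S. The theorems of Giselsson [11] and of Bùi and Combettes [12] allow both. To apply them, however, one must construct a globally defined monotone kernel, prove estimates for it like those of Section 3.1, and invoke maximal monotonicity. We use none of these general theorems.

Section 2 collects three elementary facts and the notation. Section 3 states the algorithm and proves convergence, and Section 4 derives the complexity bound. Section 5 contains the two examples, and Section 6 concludes.

## 2. Preliminaries

We write $\langle u,v\rangle_H=u^THv$ and $\|u\|_H^2=\langle u,u\rangle_H$. Norms without a subscript are Euclidean norms or the induced operator norms.

### 2.1. Variational Characterization of (1)

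Let $A=(A_1,\dots,A_m)$. Let $\theta_i$ equal $f_i+g_i$ on $\mathcal X_i$ and $+\infty$ elsewhere, and put $\theta(x)=\sum_i\theta_i(x_i)$. These functions are closed, proper, and convex. The KKT operator of (1) is

$$F(x,\lambda)=\{(\xi-A^T\lambda,\ Ax-b)\mid \xi\in\partial\theta(x)\}.$$

The set of saddle points of the Lagrangian $\theta(x)-\langle\lambda,Ax-b\rangle$ is

$$\mathcal W^*=\{(x^*,\lambda^*)\mid A^T\lambda^*\in\partial\theta(x^*),\ Ax^*=b\}=\{w^*\mid 0\in F(w^*)\}.$$

This is the solution set of the variational inequality (16) in [6]. We use three standard facts.

**(P1)** *If $\phi$ is proper and convex, $q$ is differentiable, and $z$ minimizes $\phi+q$, then $-\nabla q(z)\in\partial\phi(z)$.*

Indeed, for $y\in\operatorname{dom}\phi$ and $0<t\le1$, minimality and convexity give $0\le t[\phi(y)-\phi(z)]+q(z+t(y-z))-q(z)$. Divide by $t$ and let $t\downarrow0$.

**(P2)** *If $u\in F(w)$ and $w^*\in\mathcal W^*$, then $\langle w-w^*,u\rangle\ge0$.*

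Since $u=(\xi-A^T\lambda,\ A(x-x^*))$ with $\xi\in\partial\theta(x)$, the inner product equals $\langle x-x^*,\xi-A^T\lambda^*\rangle$. Adding the subgradient inequalities at $x$ and $x^*$ shows that this is nonnegative.

**(P3)** *If $u^j\in F(x^j,\lambda^j)$, $u^j\to0$, and $(x^j,\lambda^j)\to(x,\lambda)$, then $(x,\lambda)\in\mathcal W^*$.*

Here $Ax=b$, and the corresponding subgradients $\xi^j$ tend to $A^T\lambda$. By lower semicontinuity, the inequality $\theta(y)\ge\theta(x^j)+\langle\xi^j,y-x^j\rangle$ passes to the limit for every $y$.

### 2.2. Notation

At iteration $k$, suppressing $k$ in the auxiliary quantities, set

$$\begin{aligned}
d_i&=x_i^k-\bar x_i^k,& e_i&=G_id_i+\nabla g_i(\bar x_i^k)-\nabla g_i(x_i^k),\\
s_i&=\sum_{j=2}^iA_jd_j\quad(s_1=0),\qquad& r&=A\bar x^k-b=H^{-1}(\lambda^k-\bar\lambda^k).
\end{aligned}$$

The direction and the scalar defined in formulas (18) and (19) of [6] are

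$$D_k=(e_1+A_1^THs_1,\ \dots,\ e_m+A_m^THs_m,\ r),\qquad b_k=\langle w^k-\bar w^k,D_k\rangle+\langle r,s_m\rangle_H.\tag{4}$$

Let $M$ be the linear map $(d_2,\dots,d_m)\mapsto(A_2^THs_2,\dots,A_m^THs_m)$. As in [6], put

$$\begin{aligned}
T_1&=\max\{\lambda_{\max}(H^{-1}),\ \max_i[\lambda_{\max}(G_i)+L_i]\}+\|M\|,\\
T_2&=\min\{\tfrac12\lambda_{\min}(H^{-1}),\ \min_i[\lambda_{\min}(G_i)-L_i]\}.
\end{aligned}$$

Both constants are positive under (A2).

## 3. Algorithm and Convergence Analysis

**Algorithm G-ADMM-S** [6]. Choose $\gamma\in(0,2)$ and any $w^0$. For $k=0,1,\dots$, perform two steps.

*Step 1.* Compute $\bar w^k$ from (2). Each subproblem is closed, proper, and strongly convex, so it has a unique solution.

*Step 2.* Set

$$w^{k+1}=w^k-\gamma\alpha_kD_k,\qquad \alpha_k=b_k/\|D_k\|^2,\tag{5}$$

with $w^{k+1}=w^k$ if $D_k=0$.

The proof has three parts:

1. Identify $D_k$ as a value of $F$, and bound $b_k$ and $\|D_k\|$.
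2. Deduce that the iterates contract toward $\mathcal W^*$.
3. Pass to the limit.

### 3.1. Verification of the Descent Direction

Define the shifted predictor

$$\tilde w^k=(\bar x^k,\tilde\lambda^k),\qquad\tilde\lambda^k=\bar\lambda^k-Hs_m=\lambda^k-H(r+s_m).$$

**Theorem 1.** *For every $k$,*

$$D_k\in F(\tilde w^k)\qquad\text{and}\qquad b_k=\langle w^k-\tilde w^k,D_k\rangle.\tag{6}$$

*Proof.* The $i$th subproblem in (2) minimizes $\theta_i+q_i$, where $q_i$ is the sum of its linear and quadratic terms minus $g_i$. At $x_i=\bar x_i^k$, the vector inside the $H$-norm is

$$r+s_m-s_i-H^{-1}\lambda^k=-s_i-H^{-1}\tilde\lambda^k.$$

Hence (P1) gives

$$-\nabla q_i(\bar x_i^k)=e_i+A_i^THs_i+A_i^T\tilde\lambda^k\in\partial\theta_i(\bar x_i^k),\qquad i=1,\dots,m.$$

Together with $r=A\bar x^k-b$, this is the inclusion in (6). The equality follows from (4), because $w^k-\tilde w^k=(w^k-\bar w^k)+(0,Hs_m)$ and the last block of $D_k$ is $r$. □

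Applying (P2) to (6) gives the descent inequality.

**Corollary 1.** *For every $w^*\in\mathcal W^*$,*

$$\langle w^k-w^*,D_k\rangle=b_k+\langle\tilde w^k-w^*,D_k\rangle\ge b_k.\tag{7}$$

It remains to compare $b_k$ and $D_k$ with $w^k-\bar w^k$.

**Theorem 2.** *Under (A2),*

$$b_k\ge T_2\|w^k-\bar w^k\|^2\qquad\text{and}\qquad\|D_k\|\le T_1\|w^k-\bar w^k\|.\tag{8}$$

*Proof.* Append $r$ to the partial sums by setting $s_{m+1}=s_m+r$. Since $A_id_i=s_i-s_{i-1}$ for $2\le i\le m$ and $\lambda^k-\bar\lambda^k=Hr$, definition (4) reads

$$b_k=\sum_{i=1}^m\langle d_i,e_i\rangle+\sum_{i=2}^{m+1}\langle s_i-s_{i-1},s_i\rangle_H.$$

By (3), $\langle d_i,e_i\rangle\ge(\lambda_{\min}(G_i)-L_i)\|d_i\|^2$. By the identity $2\langle u-v,u\rangle_H=\|u\|_H^2-\|v\|_H^2+\|u-v\|_H^2$, the second sum telescopes to

$$\tfrac12\|s_{m+1}\|_H^2+\tfrac12\sum_{i=2}^{m+1}\|s_i-s_{i-1}\|_H^2\ \ge\ \tfrac12\|r\|_H^2=\tfrac12\|\lambda^k-\bar\lambda^k\|_{H^{-1}}^2.$$

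This proves the first bound. The second is the triangle inequality for

$$D_k=\big(e_1,\dots,e_m,H^{-1}(\lambda^k-\bar\lambda^k)\big)+\big(0,M(d_2,\dots,d_m),0\big),$$

since (3) gives $\|e_i\|\le(\lambda_{\max}(G_i)+L_i)\|d_i\|$. □

### 3.2. Contractive Property

**Theorem 3.** *Assume (A1) and (A2), and let $c=\gamma(2-\gamma)T_2^2/T_1^2$. For every $k$ and every $w^*\in\mathcal W^*$,*

$$\|w^{k+1}-w^*\|^2\le\|w^k-w^*\|^2-c\|w^k-\bar w^k\|^2.\tag{9}$$

*Proof.* If $D_k=0$, then $b_k=0$ by (6), so $w^k=\bar w^k$ by (8), and (9) is trivial. Otherwise $\alpha_k\ge0$ by (8), and (5) and (7) give

$$\|w^k-w^*\|^2-\|w^{k+1}-w^*\|^2\ge2\gamma\alpha_kb_k-\gamma^2\alpha_k^2\|D_k\|^2=\gamma(2-\gamma)\frac{b_k^2}{\|D_k\|^2}.$$

By (8), $b_k/\|D_k\|\ge(T_2/T_1)\|w^k-\bar w^k\|$. □

### 3.3. Convergence Result

**Theorem 4 (global convergence).** *Under (A1) and (A2), the sequence $\{w^k\}$ generated by G-ADMM-S converges to a point of $\mathcal W^*$.*

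*Proof.* Fix $w^*\in\mathcal W^*$. By (9), $\{w^k\}$ is bounded and

$$c\sum_{k=0}^\infty\|w^k-\bar w^k\|^2\le\|w^0-w^*\|^2.\tag{10}$$

Thus $w^k-\bar w^k\to0$. It follows that $D_k\to0$ by (8), and that $w^k-\tilde w^k\to0$ because $s_m$ is a fixed linear function of $x^k-\bar x^k$.

Let $w^\infty$ be a cluster point of $\{w^k\}$, and hence of $\{\tilde w^k\}$. Since $D_k\in F(\tilde w^k)$, (P3) gives $w^\infty\in\mathcal W^*$. By (9), $\|w^k-w^\infty\|$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero. □

## 4. Iteration Complexity

**Theorem 5.** *Under (A1) and (A2), for every integer $t\ge0$ and every $w^*\in\mathcal W^*$,*

$$\min_{0\le k\le t}\|w^k-\bar w^k\|^2\le\frac{\|w^0-w^*\|^2}{c(t+1)}.\tag{11}$$

*Proof.* The minimum is at most the average of the first $t+1$ terms of the series in (10). □

Theorems 3–5 have the same conclusions and constants as Theorems 3–5 of [6]. In addition, (6) and (8) show that $T_1^2$ times the right-hand side of (11) bounds the best squared KKT residual, $\min_{0\le k\le t}\operatorname{dist}(0,F(\tilde w^k))^2$.

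## 5. Numerical Examples

The following exact computations justify the form of (A1) and (A2). They play no part in the proofs above.

### 5.1. A Solvable Problem without a Saddle Point

Take three scalar blocks with $\mathcal X_i=[0,\infty)$ and the constraint $x_1+x_2+x_3=0$. Let $f_1(x_1)=-\sqrt{x_1}$ on $[0,\infty)$ and $+\infty$ elsewhere, and let all other functions vanish.

The origin is the only feasible point, so it solves (1). A saddle point would require $-\sqrt{x_1}\ge\lambda^*x_1$ for all $x_1\ge0$, which fails for small $x_1>0$. Hence $\mathcal W^*$ is empty, and the conclusion of Theorem 4 cannot hold.

### 5.2. A Lipschitz Bound on the Constraint Sets Only

Take $m=3$, $\mathcal X_1=\mathbb R\times\{0\}$, $\mathcal X_2=\mathcal X_3=\mathbb R$, and the constraint $x_2+x_3=0$. Let $g_1(u,v)=\frac12(u+3v)^2$, and let all other functions vanish. The origin is a saddle point, and $\nabla g_1$ is $\sqrt{10}$-Lipschitz on $\mathcal X_1$. With $L_i=4$, $G_i=5I$, $H=1$, and $\gamma=5/4$, every printed hypothesis of [6] holds.

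Start from the feasible point with $x_1^0=(25,0)$ and $x_2^0=x_3^0=\lambda^0=0$. The last three variables stay at zero, and $D_k=(e_1,0,0,0)$. For $x_1^k=(u,v)$, scheme (2) gives $d_1=((u+3v)/5,\ v)$. The first two iterations are as follows.

| $k$ | $x_1^k$ | $d_1$ | $e_1$ | $b_k$ | $\gamma\alpha_k$ |
|---|---|---|---|---|---|
| 0 | $(25,0)$ | $(5,0)$ | $(20,-15)$ | $100$ | $1/5$ |
| 1 | $(21,3)$ | $(6,3)$ | $(15,-30)$ | $0$ | $0$ |

Thus $x_1^k=(21,3)\notin\mathcal X_1$ for all $k\ge1$, and the limit is not a saddle point.

If the Lipschitz bound is available only on $\mathcal X_i$, with $L_i<\lambda_{\min}(G_i)$, a small change to the algorithm suffices. Start in $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\mathbb R^l$ and project the output of (5) onto $\mathcal W$. Then (3) holds, and the projection does not increase the distance to any point of $\mathcal W^*\subseteq\mathcal W$. Under (A1), Theorems 3–5 therefore hold for this variant with the same proofs.

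## 6. Conclusion

Under (A1) and (A2), the convergence of G-ADMM-S follows from the two relations in (6) and one telescoping sum. The argument covers any number of blocks, arbitrary matrices $A_i$, and every $\gamma\in(0,2)$, and it gives the original complexity constant.

## References

[1] D. Gabay and B. Mercier, "A dual algorithm for the solution of nonlinear variational problems via finite element approximation," *Computers & Mathematics with Applications*, vol. 2, no. 1, pp. 17–40, 1976.

[2] R. Glowinski and A. Marroco, "Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité d'une classe de problèmes de Dirichlet non linéaires," *RAIRO Analyse Numérique*, vol. 9, no. R2, pp. 41–76, 1975.

[3] C. H. Chen, B. S. He, Y. Ye, and X. M. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Mathematical Programming*, vol. 155, pp. 57–79, 2016.

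[4] B. S. He, M. Tao, and X. M. Yuan, "Alternating direction method with Gaussian back substitution for separable convex programming," *SIAM Journal on Optimization*, vol. 22, no. 2, pp. 313–340, 2012.

[5] B. S. He, M. Tao, and X. M. Yuan, "Convergence rate analysis for the alternating direction method of multipliers with a substitution procedure for separable convex programming," *Mathematics of Operations Research*, vol. 42, no. 3, pp. 662–691, 2017.

[6] M. Chao, Y. Zhao, and D. Liang, "A proximal alternating direction method of multipliers with a substitution procedure," *Mathematical Problems in Engineering*, vol. 2020, Article ID 7876949, 2020.

[7] B. S. He and X. M. Yuan, "On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method," *SIAM Journal on Numerical Analysis*, vol. 50, no. 2, pp. 700–709, 2012.

[8] B. S. He and X. M. Yuan, "On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization," arXiv:2204.11522, 2022.

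[9] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *Journal of Convex Analysis*, vol. 6, no. 1, pp. 59–70, 1999.

[10] P. Latafat and P. Patrinos, "Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators," arXiv:1602.08729, 2016.

[11] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," arXiv:1908.07449, 2019.

[12] M. N. Bùi and P. L. Combettes, "Warped proximal iterations for monotone inclusions," arXiv:1908.07077, 2019.

[13] T. Lin, S. Ma, and S. Zhang, "On the global linear convergence of the ADMM with multi-block variables," arXiv:1408.4266, 2014.
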